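# Noncrossing Regression Quantiles via the Hunter–Lange Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

The MM algorithm of Hunter and Lange computes regression quantiles after perturbing the check function by a logarithmic term of size $\epsilon$. We ask how large $\epsilon$ must be for the fitted hyperplanes to stop crossing. We consider $n$ independent observations from a correctly specified linear model with a fixed number of bounded, continuously distributed covariates, and we let $\epsilon\to0$. On a compact range of levels where the conditional density is positive and Lipschitz, there is a sharp threshold at an explicit multiple of $(\ln n)/n$. Just above it, the perturbation moves the exact regression quantiles by $O((\ln n)/n)$, and no method can uncross them by a change of smaller order. For homoscedastic normal errors there is a second sharp threshold, at an explicit multiple of $(\ln n)/\sqrt n$, above which crossing disappears on the entire interval $(0,1)$. In the same model, smoothing by a symmetric kernel with all moments finite leaves crossings at every polynomially small bandwidth.

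**Key words and phrases:** quantile crossing, MM algorithm, convolution smoothing, Erdős–Rényi law, large deviations.

## 1 Introduction

Sample quantiles increase with the level $q$. The regression quantiles of Koenker and Bassett (1978) keep this property at the centroid of the design (Bassett and Koenker, 1982), but elsewhere the fitted hyperplanes may cross. To compute regression quantiles, Hunter and Lange (2000) replace the check function $\rho_q(r)=qr-r1_{\{r<0\}}$ by

$$\rho_q^\epsilon(r)=\rho_q(r)-\frac{\epsilon}{2}\ln(\epsilon+|r|). \tag{1}$$

Their constant $\epsilon$ prevents division by zero, and they treat its effect on the estimate as an error to be kept small. We show that it can also remove crossing, and we determine how large it must be to do so.

A heuristic argument suggests the answer. In simple regression on a centered covariate $z$, the perturbed fit at $z_0$ has a positive derivative in $q$ exactly when

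$$\sum_{i=1}^n\frac{z_i(z_i-z_0)}{(\epsilon+|r_i|)^2}>0, \tag{2}$$

where the $r_i$ are the residuals. At a central level, this sum is dominated by the roughly $n\epsilon$ observations within $\epsilon$ of the fitted line. It should therefore have the wrong sign with probability exponentially small in $n\epsilon$. As the line sweeps through the data it makes about $1/\epsilon$ trials, which suggests a transition near $\epsilon=(\ln n)/n$.

In the tails, few observations lie near the line. However, the distant observations together contribute about $n$ to (2), while a nearby one contributes about $\epsilon^{-2}$. This suggests a second transition near $\epsilon=n^{-1/2}$.

The main obstacle to a proof is that the fitted line depends on the observations near it. We overcome this by conditioning on many auxiliary fits at once, in a way that leaves the remaining responses exactly independent.

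Section 2 expresses the perturbation as a smoothing operation and reviews earlier work. Section 3 states the thresholds, and Section 4 evaluates them in an example. Section 5 discusses their scope. The proofs are collected in the appendix.

## 2 Smoothing and Crossing

Let $x_i=(1,z_i)$ be the $i$th row of an $n\times p$ design matrix of full rank, with $p\ge2$, and let $\bar x$ be the average row. Write $\hat\theta(q)$ for any exact regression quantile and $\hat\theta_\epsilon(q)$ for the minimizer of $\sum_i\rho_q^\epsilon(y_i-x_i\theta)$. This minimizer is unique and is the limit of the MM algorithm (Hunter and Lange, 2000, Proposition 4).

The derivative of (1) is $q-K(-r/\epsilon)$, where

$$K(s)=\frac12+\frac{s}{2(1+|s|)},\qquad k(s)=K'(s)=\frac1{2(1+|s|)^2}. \tag{3}$$

Thus the perturbation convolves the derivative of the check function with the probability density $k$, at bandwidth $\epsilon$. This density has no finite mean. Define

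$$S(\theta)=\sum_iK\Big(\frac{x_i\theta-y_i}{\epsilon}\Big)x_i^t,\qquad H(\theta)=\sum_ik\Big(\frac{x_i\theta-y_i}{\epsilon}\Big)x_i^tx_i. \tag{4}$$

Stationarity and the implicit function theorem give

$$S[\hat\theta_\epsilon(q)]=nq\bar x^t,\qquad \hat\theta_\epsilon'(q)=n\epsilon H[\hat\theta_\epsilon(q)]^{-1}\bar x^t. \tag{5}$$

Criterion (2) is the case $p=2$.

Established remedies for crossing restrict the model (He, 1997), constrain several fits jointly (Bondell et al., 2010), or rearrange the fitted values (Chernozhukov et al., 2010). Neocleous and Portnoy (2008) show that interpolation along a sufficiently coarse grid of levels gives monotonicity with probability tending to one. Saleh and Saleh (2021) give numerical evidence that smoother check functions reduce crossing.

The closest work is that of Fernandes et al. (2021). For conventional kernels and bandwidths exceeding $1/n$ by a suitable power of $\ln n$, they establish uniform consistency of the derivative of the smoothed quantile process. This yields monotonicity on compact ranges of levels, and the case $c=\infty$ of Proposition 1 below is essentially their argument. We are not aware of an earlier sharp threshold, or of a noncrossing theorem for unconstrained smoothed regression quantiles that covers all of $(0,1)$.

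Our proofs use two classical ideas. One is the invariance of a regression quantile when responses move without passing through it (Koenker and Bassett, 1978). The other is the law of Erdős and Rényi (1970) for windows containing a logarithmic number of observations, whose functional form for empirical processes is due to Deheuvels and Mason (1992). Proposition 6 in the appendix proves a law of this kind along a path of fitted hyperplanes.

## 3 Threshold Results

Throughout, the pairs $(x_i,y_i)$ are independent copies of $(x,y)$, the dimension $p$ is fixed, and $0<\epsilon=\epsilon_n\to0$. We assume that $x=(1,z)$, where $z$ is bounded and has a density. Let $\mathcal X$ be the convex hull of the support of $x$.

We say that the fit *crosses* on a set $T$ of levels if $x\hat\theta_\epsilon(q)>x\hat\theta_\epsilon(q')$ for some $x\in\mathcal X$ and some $q<q'$ in $T$. It is *ordered* on $T$ if $x\hat\theta_\epsilon'(q)>0$ for all $x\in\mathcal X$ and $q\in T$.

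For a nondegenerate compact interval $T\subset(0,1)$, we use the following model.

**Condition M.** For $x\in\mathcal X$ and $q$ in a neighborhood of $T$, the conditional $q$ quantile of $y$ is $x\theta_*(q)$. The conditional density $f(y\mid x)$ is bounded. It is positive and Lipschitz on a neighborhood, in $\mathcal X\times R$, of $\{(x,x\theta_*(q)):x\in\mathcal X,\ q\in T\}$.

This condition allows heteroscedasticity and requires no moments of $y$. Put $f_q(x)=f(x\theta_*(q)\mid x)$. Differentiating the definition of a quantile gives

$$x\theta_*'(q)=1/f_q(x)>0,\qquad \mathrm E[f_q(x)x^tx]\,\theta_*'(q)=\mathrm E\,x^t. \tag{6}$$

Both thresholds come from one variational formula. Let

$$\Gamma(r)=\int_{-\infty}^\infty\big[1-e^{-rk(s)}\big]ds=2\sum_{j=1}^\infty\frac{(-1)^{j-1}(r/2)^j}{j!\,(2j-1)}. \tag{7}$$

For a positive continuous function $\lambda$ on $\mathcal X$ and a number $\beta\ge0$, define

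$$\Lambda(\lambda,\beta)=\inf_u\,\sup_v\ \mathrm E\big[\lambda(x)\Gamma(W)+\beta W\big],\qquad W=(xu)(xv). \tag{8}$$

Here $u$ ranges over the unit vectors for which $xu$ vanishes somewhere on $\mathcal X$, and $v$ ranges over the vectors with $\mathrm E(xv)=0$. We call such $u$ and $v$ *admissible*. The function $\lambda$ will measure the intensity of observations near the fitted hyperplane, and $\beta$ the influence of distant ones. Note that $\Lambda(c\lambda,c\beta)=c\Lambda(\lambda,\beta)$ for $c>0$. Set

$$\kappa_T=\inf_{q\in T}\Lambda(f_q,0),\qquad \kappa=\inf_{\lambda>0}\Lambda(\lambda,1),$$

where the second infimum is over constant functions. Both numbers are positive and finite, as shown in the appendix.

**Proposition 1** *Assume Condition M, and suppose $n\epsilon/\ln n\to c\in[0,\infty]$. With probability tending to one, the fit crosses on $T$ if $c<1/\kappa_T$ and is ordered on $T$ if $c>1/\kappa_T$.*

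Hunter and Lange choose $\epsilon$ by equating $\epsilon n|\ln\epsilon|$ with a fixed tolerance. This corresponds to $c=0$, so their choice leaves crossings. Raising $\epsilon$ just past the threshold removes them, and the resulting change in the estimates has the smallest possible order.

**Proposition 2** *Assume Condition M and $\epsilon=O((\ln n)/n)$. There are constants $b,C>0$ such that, with probability tending to one,*

$$\sup_{q\in T}\|\hat\theta_\epsilon(q)-\hat\theta(q)\|\le C\,\frac{\ln n}{n},$$

*while every function $M(x,q)$ that is nondecreasing in $q$, however it depends on the data, satisfies*

$$\sup_{q\in T,\ x\in\mathcal X}|M(x,q)-x\hat\theta(q)|\ge b\,\frac{\ln n}{n}.$$

We next consider all levels at once. By the *normal model* we mean that $y$ is a linear function of $x$ plus an independent $N(0,\sigma^2)$ error.

**Proposition 3** *In the normal model, suppose $\epsilon\sqrt n/(\sigma\ln n)\to c\in[0,\infty]$. With probability tending to one, the fit crosses on $(0,1)$ if $c<\kappa^{-1/2}$ and is ordered on $(0,1)$ if $c>\kappa^{-1/2}$.*

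*Moreover, if $0<c<\infty$ and $\delta>0$, then with probability tending to one the fit is ordered on the set of all levels satisfying*

$$\Big|\min(q,1-q)\sqrt{n/\ln n}-\frac c2\Big|>\delta.$$

The last crossings to disappear are therefore not those among the most extreme quantiles. They occur at tail probabilities of order $\sqrt{(\ln n)/n}$.

Proposition 3 depends on the heavy tail that the logarithm in (1) gives to $k$. The usual smoothers, including the normal, logistic, uniform, and Epanechnikov kernels, behave differently.

**Proposition 4** *In the normal model, replace $\rho_q^\epsilon$ by the convolution of $\rho_q$, at bandwidth $\epsilon$, with a symmetric probability density having all moments finite. If $\epsilon\le n^{-\delta}$ for some $\delta>0$, then with probability tending to one every choice of minimizers crosses on $(0,1)$.*

## 4 Numerical Values

Consider simple regression with $z$ uniform on $[-1,1]$ and errors independent of $z$. In (8) we have $W=\tau z(z-z_0)$ with $\tau\in R$ and $|z_0|\le1$. Here $\mathrm EW=\tau/3$, and $\mathrm E\,\Gamma(W)$ is concave and even in $z_0$. The infimum is therefore attained at $z_0=1$.

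Put $\psi(\tau)=\mathrm E\,\Gamma[\tau z(z-1)]$. Then $\kappa_T=\max_\tau\psi(\tau)\cdot\min_{q\in T}f_q$, and Lagrange duality gives $\kappa=\tau_0/3$, where $\tau_0$ is the positive root of $\psi$. Numerically, $\max\psi\approx1.44$ and $\tau_0\approx27.4$. Table 1 lists the resulting thresholds.

| Range of levels | Threshold for $\epsilon/\sigma$ |
|---|---|
| $[0.25,0.75]$ | $2.2\,(\ln n)/n$ |
| $[0.10,0.90]$ | $4.0\,(\ln n)/n$ |
| $[0.01,0.99]$ | $26\,(\ln n)/n$ |
| $(0,1)$ | $0.33\,(\ln n)/\sqrt n$ |

Table 1: Asymptotic thresholds for one uniform covariate and normal errors. The entries are evaluations of (8), not simulation results.

## 5 Discussion

Under Condition M, crossing on a compact range of levels can be removed by changing one constant in the MM algorithm. Each level is still fitted separately, and the change in the estimates is far smaller than their sampling error.

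Ordering all levels costs more. The perturbation shifts population quantiles by an amount of order $\epsilon$, which at the second threshold exceeds the standard error by a logarithmic factor. In the normal model this population shift affects only the intercept and amounts to relabeling the levels.

Our results are asymptotic and do not describe the behavior exactly at either threshold. They do not cover discrete covariates or growing dimension, and we make no claim that Proposition 3 extends to heteroscedastic tails.

## 6 Appendix: Proofs

Write $\ell=\ln n$, and let $e_1$ be the first unit vector. After an affine change of $z$, we may assume $\mathrm Ex^t=e_1$ and $\mathrm E(x^tx)=I$. "With high probability" means with probability $1-O(n^{-\delta})$ for some $\delta>0$. All statements below also hold along subsequences of $n$. With high probability $\bar x^t=e_1+o(1)$, and almost surely no hyperplane $y=x\theta$ contains more than $p$ observations.

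Put $\chi(s)=K(s)-1_{\{s>0\}}$. This function is odd away from $0$ and satisfies $\chi^2=k/2$. Then $S=S_0+D$, where

$$S_0(\theta)=\sum_i1_{\{y_i<x_i\theta\}}x_i^t,\qquad D(\theta)=\sum_i\chi\Big(\frac{x_i\theta-y_i}\epsilon\Big)x_i^t.$$

A subscript $R$ on $k$ or $\chi$ denotes restriction to $|s|\le R$, and a superscript $R$ denotes restriction to $|s|>R$. The corresponding parts of $H$ and $D$ are marked in the same way.

We use three tools. First, for a Vapnik–Chervonenkis subgraph class of bounded functions that is closed under scaling, with high probability every member $g$ satisfies

$$\Big|\sum_ig(x_i,y_i)-n\mathrm Eg\Big|\le C\Big(\sqrt{n\ell\,\mathrm Eg^2}+\ell\sup|g|\Big), \tag{9}$$

where $C$ depends only on the class. This follows from the exponential inequality of Giné and Guillou (2002), applied to the $O(\ell)$ subclasses with $\sup|g|\le1$ and $\mathrm Eg^2\le2^{-j}$, where $2^{-j}\ge1/n$. We use (9) only for semialgebraic families, which are such classes. We count $\theta$, $\epsilon$, and $R$ among their parameters, so $C$ does not depend on these.

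Second, if a convex function has a subgradient pointing strictly outward at every point of a sphere, then it has minimizers, and all of them lie in the enclosed ball. We call this the *sphere principle*.

Third, $\ln k$ is Lipschitz, so in the semidefinite order

$$e^{-C\|\xi\|}H(\theta)\le H(\theta+\epsilon\xi)\le e^{C\|\xi\|}H(\theta). \tag{10}$$

### The variational problem

Given $\lambda$, let $\mu$ be the measure on $\mathcal X\times R$ defined by $\int g\,d\mu=\mathrm E[\lambda(x)\int g(x,s)\,ds]$. Put

$$\mathcal C(g)=\int(ge^g-e^g+1)\,d\mu .$$

The integrand is nonnegative.

**Proposition 5** *The number $\Lambda(\lambda,\beta)$ is finite. If $\gamma>\Lambda(\lambda,\beta)$, there is a polynomial $W(x)$ such that $g=-k(s)W(x)$ has $\mathcal C(g)<\gamma$ and the positive definite matrix*

$$H_*=\int ke^gx^tx\,d\mu+\beta I$$

*satisfies $xH_*^{-1}e_1<0$ for some $x\in\mathcal X$. Furthermore, $\kappa>0$, and $\kappa_T>0$ under Condition M.*

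**Proof:** Let $\Psi(u,v)$ be the expectation in (8). It is smooth, concave in $v$, and zero at $v=0$. We have $\Gamma(r)\le r$. Also $\Gamma(r)\to\infty$ as $r\to\infty$, and $\Gamma(r)/|r|\to-\infty$ as $r\to-\infty$.

Since $z$ has a density, $W\ne0$ almost surely when $v\ne0$. Each $u$ therefore falls into one of two cases. If $W>0$ almost surely for some admissible $v$, then $\sup_v\Psi=\infty$. Otherwise $\Psi(u,\cdot)$ tends to $-\infty$ along every admissible ray, and so is negative on some sphere about $0$. This persists for nearby $u$. Hence in the second case the supremum is attained and is continuous near $u$.

The second case occurs when $\min_{\mathcal X}xu=0$, because $xv$ has mean zero. Thus $\Lambda$ is finite.

Choose an admissible $u$ with $\sup_v\Psi<\gamma$. By continuity we may move it slightly so that $xu$ takes both signs on $\mathcal X$. Let $v$ attain the supremum, and put $W=(xu)(xv)$. The first-order condition says that $H_*u$ is orthogonal to all admissible $v$, so it is a nonzero multiple of $e_1$. Hence $xH_*^{-1}e_1$ takes both signs. The equation $v^tH_*u=0$ also gives $\int ge^gd\mu=\beta\,\mathrm EW$, and therefore $\mathcal C(g)=\Psi(u,v)<\gamma$.

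For $\lambda=f_q$ and $\beta=0$, the supremum over $v$ is zero only if $\mathrm E(f_qx^tx)u$ is a multiple of $e_1$. By (6) this makes $u$ a multiple of $\theta_*'(q)$, which is not admissible. Lower semicontinuity in $(q,u)$ and compactness give $\kappa_T>0$.

Finally, take $v=\tau(u-u_1e_1)$ with $\tau>0$. Uniformly over admissible $u$, the mean $\mathrm EW$ is at least a positive multiple of $\tau$. For a small fixed $\tau$ we also have $\mathrm E\Gamma(W)=\mathrm EW+O(\tau^2)\ge0$. Hence $\kappa>0$. ■

### Observations near a fitted hyperplane

A *window* consists of nonrandom points $\theta_n$, levels $q_n$, lengths $w=n^{-\gamma+o(1)}$ with $\gamma>0$, and differentiable convex functions $V_n$ on $R^p$. Write

$$U=\{\theta:\|\theta-\theta_n\|\le1/\ell\},\qquad T_n=\{q:|q-q_n|\le1/(nw\ell)\},\qquad G=S_0+\nabla V_n .$$

We require $nw\ell\min(q_n,1-q_n)\to\infty$ and the following three conditions, for some positive continuous $\lambda$ and some $\beta\ge0$.

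- **(W1)** Uniformly for $x\in\mathcal X$ and $\|\theta-\theta_n\|\le2/\ell$, we have $nwf(x\theta\mid x)/\ell\to\lambda(x)$ and $w\,d^2V_n(\theta)/\ell\to\beta I$.
- **(W2)** The matrix $J=\mathrm E(\lambda x^tx)+\beta I$ satisfies $xJ^{-1}e_1>0$ on $\mathcal X$.
- **(W3)** With high probability, $G(\theta_n)-nq_n\bar x^t=o(1/w)$.

The *anchor* $\tilde\theta(q)$ is the minimizer of least norm, when one exists, of

$$\sum_i\rho_q(y_i-x_i\theta)+V_n(\theta).$$

A *test function* is a bounded measurable $g(x,s)$ that vanishes for large $|s|$ and for which $x\mapsto g(x,\cdot)$ is continuous into $L^1(R)$. Put

$$N_q(g)=\sum_ig(x_i,s_i),\qquad s_i=\frac{x_i\tilde\theta(q)-y_i}{w}.$$

**Proposition 6** *Fix a window, a test function $g$, and $\eta>0$.*

*(i) With high probability, $N_q(g)\le\ell\,[\gamma+\eta+\int(e^g-1)\,d\mu]$ for all $q\in T_n$ such that $nq$ is an integer.*

*(ii) Suppose $\mathcal C(g)<\gamma$, and fix finitely many test functions $g_j$. With probability tending to one, some $q$ in the middle half of $T_n$ satisfies $|N_q(g_j)/\ell-\int g_je^gd\mu|\le\eta$ for every $j$.*

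**Proof:** We first locate the anchors. Let $\theta$ and $\theta'=\theta+w\xi$ lie within $2/\ell$ of $\theta_n$, and let $\phi$ be a polynomial. By (9) and (W1), with high probability and uniformly in $\theta,\theta'$,

$$\sum_i\phi(x_i)\big[1_{\{y_i<x_i\theta'\}}-1_{\{y_i<x_i\theta\}}\big]=\ell\Big\{\mathrm E(\lambda\phi\,x\xi)+o(\|\xi\|)+O(1+\|\xi\|^{1/2})\Big\}. \tag{11}$$

Consequently,

$$G(\theta')-G(\theta)=\ell\big\{J\xi+o(\|\xi\|)+O(1+\|\xi\|^{1/2})\big\}. \tag{12}$$

The vector $G(\theta)-nq\bar x^t$ is a subgradient of the anchor's objective. By (12), (W3), and the sphere principle, $\tilde\theta(q)$ exists and lies within $1/(2\ell)$ of $\theta_n$ whenever $|q-q_n|\le2/(nw\ell)$. At most $p$ residuals vanish, so $G[\tilde\theta(q)]=nq\bar x^t+O(1)$. For levels in this range, (12) now gives

$$\tilde\theta(q+\ell^2/n)-\tilde\theta(q)=w\ell\,[J^{-1}e_1+o(1)]. \tag{13}$$

We next find the conditional law of the responses. Fix finitely many levels. Let $\mathcal G$ be generated by the covariates, the anchors at these levels, and the signs ($-$, $0$, or $+$) of all residuals from these anchors. We claim that, given $\mathcal G$, the responses lying on no anchor hyperplane are independent. Each has density $f(\cdot\mid x_i)$ conditioned on the interval prescribed by its signs.

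To prove the claim, fix the covariates and an array of signs. Let $B$ index the observations assigned at least one zero. In each objective, replace every term assigned a nonzero sign by the corresponding linear branch of $\rho_q$. Up to additive constants, the reduced objectives depend only on the responses $y_B$, and so do their least-norm minimizers.

Near any point having the prescribed signs, the reduced and original objectives agree. Being the least-norm minimizer of a convex function is a local property. Hence the sign array occurs if and only if the reduced least-norm minimizers exist and have those signs, in which case they are the anchors. Given $y_B$, this event confines each remaining response separately to an interval. Fubini's theorem proves the claim.

Apply the claim to levels spaced $\ell^2/n$ apart, and let $q$ be one with a neighbor on each side. By (13) and (W2), the anchor hyperplanes are ordered over $\mathcal X$. For an observation in the gap just below the hyperplane of $q$, the variable $s_i$ ranges over an interval with left endpoint $0$ and length of order $\ell$. By (W1), its conditional density there is $(1+o(1))/(\ell\,x_iJ^{-1}e_1)$. It therefore contributes $[\phi(x_i)+o(1)]/\ell$ to $\ln\mathrm E[e^{N_q(g)}\mid\mathcal G]$, where

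$$\phi(x)=\frac1{xJ^{-1}e_1}\int_0^\infty\big(e^{g(x,s)}-1\big)ds .$$

The gap holds $O(\ell^2)$ observations. We sum their contributions using (11), (13), and uniform approximation of $\phi$ by polynomials. The gap above is treated in the same way, and observations on the hyperplane contribute $O(1)$. Thus

$$\ln\mathrm E\big[e^{N_q(g)}\mid\mathcal G\big]=\ell\int(e^g-1)\,d\mu \tag{14}$$

up to an error that, with high probability, is below any prescribed positive multiple of $\ell$, simultaneously for all such $q$.

For (i), use the three levels $q$ and $q\pm\ell^2/n$. Outside a common exceptional event, (14) and Markov's inequality bound the probability of failure at $q$ by $n^{-\gamma-\eta/2}$. There are $n^{\gamma+o(1)}$ levels to consider.

For (ii), include $g$ among the $g_j$, and assume $3\eta<\gamma-\mathcal C(g)$. Condition on the anchors along an entire grid of spacing $\ell^2/n$ in the middle half of $T_n$. Tilt the conditional law by $e^{N_q(g)}$. Apply (14) to $g$ and to $g\pm\tau g_j$, with $\tau$ small and fixed. Markov's inequality then shows that the desired event at $q$ has tilted probability tending to one.

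Undoing the tilt shows that its conditional probability is at least $n^{-\mathcal C(g)-2\eta}$. The events at alternate grid levels involve disjoint sets of observations, so they are conditionally independent. There are $n^{\gamma+o(1)}$ of them, and one occurs with probability tending to one. ■

The next proposition transfers this law to the perturbed fit.

**Proposition 7** *Consider a window with $w=\epsilon$. Suppose that for each $\eta>0$ and each sufficiently large fixed $R$, with high probability,*

$$\sup_U\|H^R-\ell\beta I\|\le\eta\ell,\qquad \sup_U\|D^R-\nabla V_n\|\le\eta\ell. \tag{15}$$

*If $\Lambda(\lambda,\beta)>\gamma$, the fit is ordered on $T_n$ with high probability. If $\Lambda(\lambda,\beta)<\gamma$, it crosses on $T_n$ with probability tending to one.*

**Proof:** Using (11) and (15) with one fixed $R$ gives $H=O(\ell)$ and $S=G+O(\ell)$ on $U$. The sphere principle places $\hat\theta_\epsilon(q')$ in $U$ for all $q'\in T_n$. If $q\in T_n$ and $|q-q'|\le1/n$, then (12) gives

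$$\hat\theta_\epsilon(q')=\tilde\theta(q)+\epsilon\xi,\qquad \|\xi\|\le C.$$

Suppose $\Lambda=\gamma+5\eta$ with $\eta>0$. Fix an admissible $u$ and a vector $\xi$ with $\|\xi\|\le C$. Choose an admissible $v$ with $\Psi(u,v)>\gamma+4\eta$. For the test function $g=-k_R(s+x\xi)(xu)(xv)$, we have

$$N_q(g)=-v^tH_R[\tilde\theta(q)+\epsilon\xi]u,$$

and $\int(e^g-1)d\mu\to-\mathrm E[\lambda\Gamma(W)]$ as $R\to\infty$. Since $v^tu=\mathrm EW$, Proposition 6(i) and (15) with large $R$ give

$$v^tH[\tilde\theta(q)+\epsilon\xi]\,u\ge\eta\ell$$

at all levels of $T_n$ with $nq$ an integer. By (10) and $H=O(\ell)$, the left side stays above $\eta\ell/2$ on a fixed neighborhood of $(u,\xi)$. Finitely many such neighborhoods cover all the pairs under consideration.

Now suppose $x\hat\theta_\epsilon'(q')\le0$ for some $x\in\mathcal X$ and $q'\in T_n$. By (5), $\bar x\hat\theta_\epsilon'(q')>0$. Since $\mathcal X$ is convex, the direction $u$ of this derivative is admissible. But (5) also makes $Hu$ an $O(\ell)$ multiple of $\bar x^t$. Hence $v^tHu=o(\ell)$ for each of our finitely many vectors $v$, a contradiction.

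Suppose instead that $\Lambda<\gamma$. Take $g$ and $H_*$ from Proposition 5, fix a small $\eta$, and take $R$ large. Restricting $g$ to $|s|\le R$ does not increase $\mathcal C(g)$. Apply Proposition 6(ii) with the entries of $k_R(s)x^tx$ and $\chi_R(s)x^t$ as the functions $g_j$. The latter have integral zero against $e^g\mu$, because $g$ is even in $s$. Together with (15), this produces a level $q$ at which

$$H[\tilde\theta(q)]=\ell[H_*+O(\eta)],\qquad S[\tilde\theta(q)]-nq\bar x^t=O(\eta\ell).$$

By (10) and the sphere principle, $\hat\theta_\epsilon(q)=\tilde\theta(q)+O(\eta\epsilon)$. Hence $H[\hat\theta_\epsilon(q)]=\ell[H_*+O(\eta)]$. For small $\eta$, equation (5) gives $x\hat\theta'_\epsilon(q)<0$ for some $x\in\mathcal X$. ■

When the smoothing is negligible at scale $w$, a crossing of depth comparable to $w$ survives. The next proposition applies to (1), to the smoothers of Proposition 4 with their own $S$ and $D$, and to exact regression quantiles with $D=0$.

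**Proposition 8** *Consider a window with $V_n=0$. Suppose that for each $\eta>0$, with probability tending to one, the observations with $|y_i-x_i\theta|>\eta w$ contribute $o(\ell)$ to $D(\theta)$, uniformly on $U$. Then there is $b>0$ such that, with probability tending to one, the fitted value at some $x\in\mathcal X$ decreases by at least $bw$ between two levels of $T_n$.*

**Proof:** Proposition 5 with $\lambda=1$ and $\beta=0$ supplies a positive continuous function $\omega(x)=\int ke^{-kW}ds$, with $k$ as in (3), for which $H_*=\mathrm E(\omega x^tx)$ satisfies $xH_*^{-1}e_1<0$ somewhere on $\mathcal X$. Returning to the $\lambda$ of the window, put $g=\ln(\omega/\lambda)1_{\{|s|\le s_0\}}$. Take $s_0$ small enough that $\mathcal C(g)<\gamma$.

Choose a ball about $0$ on which $|x\xi|\le s_0$ for all $x\in\mathcal X$. For $\xi$ in a finite $\eta$-net of this ball, consider the test functions

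$$x^t\big[1_{\{s+x\xi>0\}}-1_{\{s>0\}}\big]\quad\text{and}\quad 1_{\{|s+x\xi|\le C\eta\}},\qquad C=1+\max_{\mathcal X}\|x\| .$$

Their integrals against $e^g\mu$ are $H_*\xi$ and $O(\eta)$. Let $q$ be the level given by Proposition 6(ii). The second family controls the error in passing from the net to the ball, as well as the contribution of nearby observations to $D$. Therefore

$$S[\tilde\theta(q)+w\xi]-nq\bar x^t=\ell\,[H_*\xi+O(\eta)]$$

throughout the ball. For small $\tau\ge0$, the sphere principle shows that every minimizer at level $q+\tau\ell/n$ equals $\tilde\theta(q)+w[\tau H_*^{-1}e_1+O(\eta)]$. Compare $\tau=0$ with a fixed $\tau>0$, and take $\eta$ sufficiently small. ■

### Compact ranges of levels

**Proof of Proposition 1:** For $R\ge0$, direct calculation gives

$$\mathrm ED^R(\theta)=n\epsilon\,\mathrm E\Big[x^t\int_{R\epsilon}^\infty\frac{f(x\theta+r\mid x)-f(x\theta-r\mid x)}{2(\epsilon+r)}\,dr\Big]. \tag{16}$$

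Split the integral at a small fixed $r$. Use the Lipschitz condition below this point and $\int f=1$ above it. This shows that the expectation on the right is bounded, uniformly in $R$ and in $\theta$ near the curve $\theta_*(T)$. For fixed $R$, dominated convergence shows that it tends to a vector $B(q)$, independent of $R$, as $\epsilon\to0$ and $\theta\to\theta_*(q)$.

Suppose $0<c<\infty$, and let $q_n\to q$ in $T$. Take

$$\theta_n=\theta_*(q_n),\qquad w=\epsilon,\qquad V_n(\theta)=n\epsilon B(q)^t\theta .$$

This is a window with $\gamma=1$, $\lambda=cf_q$, and $\beta=0$. Indeed, (W2) follows from (6), and the vector in (W3) is $O(\sqrt{n\ell})$ by (9). Since $f$ is bounded, $n\mathrm Ek^R=2n\mathrm E(\chi^R)^2=O(\ell/R)$. Thus (9) and (16) imply (15).

If $c\kappa_T<1$, choose $q$ with $\Lambda(cf_q,0)<1$ and choose $q_n\to q$ with $T_n\subset T$. Proposition 7 gives a crossing.

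If $c\kappa_T>1$, cover $T$ by $O(\ell^2)$ intervals $T_n$ with centers in $T$. For each $n$, select the interval on which ordering is most likely to fail. Every subsequence has a further subsequence along which the selected centers converge. Along it, Proposition 7 makes the failure probability polynomially small in $n$. The largest failure probability is therefore $o(\ell^{-j})$ for every $j$, and a union bound proves ordering on $T$.

If $c=0$, use a window with $w=\ell/n$, $V_n=0$, and $q_n$ a fixed interior point of $T$. With $R=\eta w/\epsilon\to\infty$, equations (9) and (16) give $D^R=O(n\epsilon+\sqrt{n\epsilon\ell}+\ell/R)=o(\ell)$. Proposition 8 applies.

If $c=\infty$, then (9) gives $H(\theta)/(n\epsilon)=\mathrm E[f(x\theta\mid x)x^tx]+o(1)$ uniformly near $\theta_*(T)$. It also gives $S[\theta_*(q)]-nq\bar x^t=o(n)$ uniformly on $T$. The sphere principle yields uniform consistency. By (5) and (6), $\hat\theta_\epsilon'$ then converges uniformly in probability to $\theta_*'$, which proves ordering. ■

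**Proof of Proposition 2:** Take $w=\ell/n$ and $V_n=0$. Because (9) is uniform in $\theta$, estimate (12) holds simultaneously about all points $\theta_*(q)$ with $q\in T$. The matrices $J=\mathrm E(f_qx^tx)$ are uniformly positive definite. By (9) and (16), $S_0[\theta_*(q)]-nq\bar x^t=O(\sqrt{n\ell})$ uniformly on $T$, and $D=O(\ell)$ near $\theta_*(T)$.

The sphere principle places both $\hat\theta(q)$ and $\hat\theta_\epsilon(q)$ within $1/\ell$ of $\theta_*(q)$. Both satisfy $S_0=nq\bar x^t+O(\ell)$, so by (12) they differ by $O(w)$.

By Proposition 8, the exact fit decreases somewhere by a fixed positive multiple of $w$. A nondecreasing function must miss one of the two values involved by at least half that amount. ■

### The normal model

**Proof of Proposition 3:** By equivariance, take $y$ standard normal and independent of $x$, with density $\varphi$ and distribution function $\Phi$. By symmetry it suffices to consider $q\le1/2$. Put

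$$F_\epsilon(r)=\mathrm EK[(r-y)/\epsilon],\qquad f_\epsilon=F_\epsilon',\qquad \Delta=F_\epsilon-\Phi .$$

Then

$$\Delta'(r)=\int_0^\infty\frac{\epsilon\,[\varphi(r+s)+\varphi(r-s)-2\varphi(r)]}{2(\epsilon+s)^2}\,ds .$$

Split this integral at $s=|r|/2$. Taylor's theorem on the first part and dominated convergence on the second show that, as $a\to\infty$ and uniformly in $\epsilon\le1$,

$$\Delta'(\pm a)\sim\frac{\epsilon}{2a^2},\qquad\text{and hence}\qquad\Delta(-a)\sim\frac{\epsilon}{2a}. \tag{17}$$

*Step 1: windows in the tail.* Suppose $c<\infty$, $n\epsilon/\ell\to\infty$, and $\epsilon=n^{-\gamma+o(1)}$. Then $1/2\le\gamma\le1$, with $\gamma=1/2$ if $c>0$. Let $a=a_n>0$ satisfy $n\epsilon\varphi(a)/\ell\to\lambda\in(0,\infty)$. Then $a^2\sim2\ln(n\epsilon/\ell)\to\infty$. Considering separately $\epsilon\le n^{-1/2}$ and $\epsilon>n^{-1/2}$, we find

$$\frac{n\epsilon^2}{2a^2\ell}\to\beta=\frac{c^2}2 .$$

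Take $\theta_n=-ae_1$, $q_n=F_\epsilon(-a)$, and $w=\epsilon$. Let $V_n(\theta)=n\mathrm E\,h(x\theta)$, where $h'=\Delta$ on $[-a-1,-a+1]$ and $h'$ is extended continuously by constants. By (17), $V_n$ is convex. Its gradient equals $\mathrm ED$ on $U$.

Condition (W1) follows from (17) and $a=O(\sqrt\ell)$. Condition (W2) holds because $J=(\lambda+\beta)I$. The vector in (W3) has mean zero. Since $n\Phi(-a)=O(\ell/\epsilon)$, inequality (9) bounds it by $O(\ell/\sqrt\epsilon+\epsilon\sqrt{n\ell})=o(1/\epsilon)$. Finally, $q_n\ge\Phi(-a)\sim\varphi(a)/a$ gives $n\epsilon\ell q_n\to\infty$. We therefore have a window.

It remains to check (15). Evaluate $k$ and $\chi$ at $(x\theta-y)/\epsilon$, with $\theta\in U$. By (W1) and (17),

$$n\mathrm E(k^R\mid x)=\ell\Big[\beta+\frac{\lambda}{1+R}+o(1)\Big]. \tag{18}$$

Since $k^R\le R^{-2}$, inequality (9) gives the first half of (15).

By (W1) and oddness, $\mathrm ED_R=o(\ell)$, so $\mathrm ED^R=\nabla V_n+o(\ell)$. To bound the fluctuation of $D^R$, put $\chi_*=\epsilon/(2a)$, so that $n\chi_*^2=O(\ell)$. On $|y|\le a/2$, the ratio $\chi^R/\chi_*$ is bounded and tends to one for each fixed $y$. This region contributes $\ell[\beta+o(1)]$ to (18), and its complement therefore contributes $O(\ell/R)+o(\ell)$. Using $\chi^2=k/2$, we obtain

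$$n\mathrm E(\chi^R-\chi_*)^2=O(\ell/R)+o(\ell).$$

By (9), the sum $D^R-\chi_*n\bar x^t$ is within $O(\ell/\sqrt R)$ of its mean. Hoeffding's inequality bounds $\chi_*n\|\bar x^t-e_1\|$ by any prescribed positive multiple of $\ell$ with high probability. This proves (15).

*Step 2: crossing when $c^2\kappa<1$.* We argue along subsequences. If $n\epsilon/\ell$ is bounded, Proposition 1 applies with $T$ sufficiently wide, because $\kappa_T\to0$ as $T$ expands to $(0,1)$.

Otherwise we may assume the setting of Step 1. By homogeneity of $\Lambda$, there is a constant $\lambda>0$ with $\Lambda(\lambda,c^2/2)<1/2\le\gamma$. This includes the case $c=0$. Proposition 7 gives a crossing.

*Step 3: levels away from the critical range.* Let $c\in(0,\infty]$, and write $q=F_\epsilon(-a)$ with $a\ge0$. Fix a small $\eta>0$, and put $A=\eta^{-2}$. By (5), the fit is ordered at $q$ whenever $H[\hat\theta_\epsilon(q)]$ is a positive multiple of $I+O(\eta)$. The following estimates hold simultaneously in $a$, with probability tending to one.

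First suppose $a\ge A\sqrt\ell$. We may assume $\max_i|y_i|\le2\sqrt\ell$. By (3) and (17), both $q$ and every $K[(-a-y_i)/\epsilon]$ equal $[1+O(\eta^2)]\epsilon/(2a)$. Hence

$$S(-ae_1)-nq\bar x^t=O(\eta^2n\epsilon/a).$$

On the ball of radius $\eta a$ about $-ae_1$, we have $H=[I+O(\eta)]\,n\epsilon^2/(2a^2)$. The sphere principle places the fit in this ball, so it is ordered at $q$.

Now suppose $a<A\sqrt\ell$, and put $m=n\epsilon f_\epsilon(a)$. By (17) and the uniform convergence $f_\epsilon\to\varphi$, there are constants $c_1,c_2>0$ with

$$m\ge c_1n\epsilon^2/\ell\ge c_2\ell ,$$

and $\mathrm EH=m[I+o(1)]$ on the ball of radius $1/\ell$ about $-ae_1$. We claim that $H=m[I+O(\eta)]$ on this ball in each of two cases.

The first case is $m\ge L\ell$, with $L$ a large constant. Here the claim follows directly from (9). When $c=\infty$, this case eventually includes every $a<A\sqrt\ell$.

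The second case is $c<\infty$ and $n\epsilon\varphi(a)\le\lambda_0\ell$, with $\lambda_0$ a small constant. Choose $R$ so large that (9) gives $\|H^R-\mathrm EH^R\|\le\eta m$. The union of the balls concerned has an $\epsilon$-net of at most $n^p$ points. The number of observations within $(R+C)\epsilon$ of the hyperplane of a net point is binomial, with mean at most $C'R\lambda_0\ell$. It exceeds $\eta c_2\ell$ with probability at most

$$\Big(\frac{eC'R\lambda_0}{\eta c_2}\Big)^{\eta c_2\ell},$$

which is below $n^{-p-1}$ for small $\lambda_0$. Thus $H_R$ and its mean are both $O(\eta m)$, and the claim follows.

To locate the fit in these two cases, note that

$$\mathrm EK[(-a-y)/\epsilon]^2\le\Phi(-a)+\epsilon f_\epsilon(a)/2=O(f_\epsilon(a)).$$

By (9), $S(-ae_1)-nq\bar x^t=O(\sqrt{m\ell/\epsilon})$. This is $o(m/(\epsilon\ell))$, because $m/\epsilon$ is at least a positive multiple of $\sqrt n$. The sphere principle places the fit in the ball of radius $1/\ell$, so it is ordered at $q$.

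*Step 4: the critical range.* Levels remain only when $c<\infty$. For them, $\lambda_0\le n\epsilon\varphi(a)/\ell\le L$. Hence $\varphi(a)$ is of order $n^{-1/2}$ and $a^2\sim\ell$. By (17),

$$q=\Phi(-a)+\Delta(-a)\sim\frac c2\sqrt{\ell/n}.$$

This proves the final assertion of the proposition.

Cover the remaining levels by $O(\ell^3)$ intervals $T_n$ centered at such levels. If $c^2\kappa>1$, then $\Lambda(\lambda,c^2/2)>1/2$ for every $\lambda\in[\lambda_0,L]$. Step 1, Proposition 7, and the subsequence and union bound argument in the proof of Proposition 1 give ordering on all these intervals. ■

**Proof of Proposition 4:** Standardize as above, and assume $\delta<1$. Take $w=n^{-\delta/2}$, and define $a>0$ by $nw\varphi(a)=\ell$. The choices $\theta_n=-ae_1$, $q_n=\Phi(-a)$, and $V_n=0$ give a window with $\lambda=1$ and $\beta=0$, since the vector in (W3) is $O(\ell/\sqrt w)$.

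Because the kernel has all moments, observations farther than $\eta w$ from a hyperplane contribute $O(n(\epsilon/w)^j)$ to $D$, for every $j$. This tends to zero for large $j$, and Proposition 8 applies. ■

## References

Bassett, G., and Koenker, R. (1982), "An empirical quantile function for linear models with iid errors," *Journal of the American Statistical Association*, **77**, 407–415.

Bondell, H. D., Reich, B. J., and Wang, H. (2010), "Noncrossing quantile regression curve estimation," *Biometrika*, **97**, 825–838.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010), "Quantile and probability curves without crossing," *Econometrica*, **78**, 1093–1125.

Deheuvels, P., and Mason, D. M. (1992), "Functional laws of the iterated logarithm for the increments of empirical and quantile processes," *Annals of Probability*, **20**, 1248–1287.

Erdős, P., and Rényi, A. (1970), "On a new law of large numbers," *Journal d'Analyse Mathématique*, **23**, 103–111.

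Fernandes, M., Guerre, E., and Horta, E. (2021), "Smoothing quantile regressions," *Journal of Business and Economic Statistics*, **39**, 338–357.

Giné, E., and Guillou, A. (2002), "Rates of strong uniform consistency for multivariate kernel density estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **38**, 907–921.

He, X. (1997), "Quantile curves without crossing," *The American Statistician*, **51**, 186–192.

Hunter, D. R., and Lange, K. (2000), "Quantile regression via an MM algorithm," *Journal of Computational and Graphical Statistics*, **9**, 60–77.

Koenker, R., and Bassett, G. (1978), "Regression quantiles," *Econometrica*, **46**, 33–50.

Neocleous, T., and Portnoy, S. (2008), "On monotonicity of regression quantile functions," *Statistics and Probability Letters*, **78**, 1226–1229.

Saleh, R. A., and Saleh, A. K. Md. E. (2021), "Solution to the non-monotonicity and crossing problems in quantile regression," arXiv:2111.04805.
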